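# Unbiased gradients that match the better of reparameterization and the score function on every model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reparameterization gradient can have far smaller variance than the score function gradient, but it can also be arbitrarily worse, and discontinuities can make it biased. Existing guarantees therefore restrict the model. We show that no such restriction is needed once the estimator is modified. For mean-field Gaussian approximations in dimension $d$, we construct one estimator that is unbiased for every model and uses at most one model evaluation in expectation. Its variance is at most $O(\log^3 d)$ times the smaller of the two classical variances. We also prove that its cost has to be random: with a bounded number of evaluations, the best possible factor is of order $d$, which is attained without using gradients at all.

## 1 INTRODUCTION

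**Background.** Stochastic gradient variational inference relies mainly on two estimators: the reparameterization (RP) gradient (Kingma and Welling, 2014; Rezende et al., 2014) and the score function (SF) gradient (Williams, 1992). Xu et al. (2019) compare them for quadratic log-joint densities and conclude in favour of RP. They also point out that some assumption on the model is unavoidable, since SF wins for $\sin(10\theta)$ (Gal, 2016).

A user with a general model thus faces a choice, and sample variances cannot settle it. A narrow, steep region may dominate the RP variance and never appear in the sample (Suh et al., 2022). We ask whether one unbiased estimator can keep the variance reduction of RP whenever there is one, and otherwise do about as well as SF.

**General Framework.** We treat the model as a black box that returns a value and a reported gradient. The function may be discontinuous and the reported gradient may be wrong. An estimator may choose its evaluation points adaptively, but is told nothing else about the model. We compare it, model by model, with the better of RP and SF, giving SF its optimal baselines.

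**Contribution.** The answer depends on how the budget is enforced.

- With a budget on the *expected* number of evaluations, the better estimator can be matched on every model up to a factor $O(\log^3 d)$.
- With a *hard* budget of $n$ evaluations, every unbiased estimator either is arbitrarily worse than SF on some models, or has worst-case variance at least $(d-n)/(4(n+1))$ times that of $n$-sample RP.
- Once the hard budget exceeds a fixed polynomial in $d$, the loss is an absolute constant, uniformly over models.

## 2 STOCHASTIC GRADIENT VARIATIONAL INFERENCE

### 2.1 The variational lower bound

Let $h(\theta)=\log p(y,\theta)$, with $\theta\in\mathbb R^d$. An approximation $q(\theta;\lambda)$ to the posterior is fitted by maximizing
$$\mathcal L(\lambda)=\mathbb E_q[h(\theta)]+\mathbb H[q].$$
For Gaussian $q$ the entropy $\mathbb H[q]$ is explicit, so only the gradient of the first term has to be simulated.

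### 2.2 Stochastic gradient optimization

Standard guarantees for stochastic gradient ascent need an unbiased gradient and a bound on the trace of its covariance matrix. Averaging $S$ independent estimates divides this trace by $S$ and multiplies the cost by $S$. We therefore track both variance and cost.

## 3 FRAMEWORK

### 3.1 Structure of the variational approximation

**Assumption 1.** The approximation is $q=\mathcal N(\mu,\operatorname{diag}(\sigma^2))$, with $\sigma_i=e^{\phi_i}$ and $\lambda=(\mu,\phi)$.

Let $Z\sim\mathcal N(0,I_d)$, and let $\circ$ denote the elementwise product. Put $f(z)=h(\mu+\sigma\circ z)$ and $s(z)=(z,\;z\circ z-\mathbf 1)\in\mathbb R^{2d}$. The target is
$$m(f)=\mathbb E[f(Z)s(Z)]=\big(\sigma\circ\nabla_\mu\mathbb E_q h,\ \nabla_\phi\mathbb E_q h\big).$$
The factor $\sigma$ makes the comparison independent of the units of each $\theta_i$.

### 3.2 Structure of the log-joint density

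A *model* is a pair $(f,v)$, where $v:\mathbb R^d\to\mathbb R^d$ is the reported gradient, for example the output of automatic differentiation.

**Assumption 2.** The maps $f$ and $v$ are Borel, and $\mathbb E[(1+|Z|^4)f(Z)^2]<\infty$.

The moment condition says only that SF has finite variance. A model is *regular* if $f$ is locally Lipschitz and $v=\nabla f$ almost everywhere. It is *smooth* if $f\in C^\infty$ and $v=\nabla f$ everywhere.

### 3.3 Comparing gradient estimators

One *evaluation* at $z$ returns $(f(z),v(z))$. An *estimator* is a measurable randomized procedure that makes evaluations adaptively and returns $G\in\mathbb R^{2d}$. Its cost is the number of evaluations. We write $\mathbb V(G)=\operatorname{tr}\operatorname{Cov}(G)$.

### 3.4 Gradient estimators

The RP estimator is $X=(v(Z),\,Z\circ v(Z))$. For regular models with $\mathbb E|X|^2<\infty$, integration by parts gives $\mathbb EX=m(f)$, and we set $V_{\rm RP}=\mathbb V(X)$. For all other models we set $V_{\rm RP}=\infty$.

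The SF estimator receives the best constant baseline in each component. Thus
$$V_{\rm SF}=\sum_{j=1}^{2d}\min_{b\in\mathbb R}\operatorname{Var}\big[(f(Z)-b)s_j(Z)\big],\qquad V_*=\min(V_{\rm RP},V_{\rm SF}).$$

### 3.5 Results

Assumptions 1 and 2 hold throughout. The proofs are in Appendix A.

**Theorem 1.** *There are absolute constants $C$ and $C_1$ such that the following hold in every dimension $d$.*

*(i) For each $n\ge C_1d^{32}$, there is an estimator that uses at most $n$ evaluations and satisfies, for every model,*
$$\mathbb EG=m(f),\qquad \mathbb V(G)\le C\,V_*/n.$$

*(ii) There is an estimator that, for every model, uses at most one evaluation in expectation and satisfies*
$$\mathbb EG=m(f),\qquad \mathbb V(G)\le C\log^3(2d)\,V_*.$$

The next result shows that (ii) cannot hold with a bounded cost, and that (i) needs a budget at least of order $d$.

**Theorem 2.** *Let $G$ use at most $n$ evaluations, where $1\le n<d$. Suppose that, for some finite $\Gamma$ and $\rho$ and every smooth model,*
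$$\mathbb EG=m(f),\qquad \mathbb V(G)\le\Gamma\,V_{\rm SF},\qquad \mathbb V(G)\le\rho\,V_{\rm RP}.$$
*Then, however large $\Gamma$ is,*
$$\rho\ge\frac{d-n}{4n(n+1)}.$$

**Corollary 1.** *Fix $n\ge2$ and let $d\to\infty$. Consider the best factor $\rho$ for which an unbiased estimator has $\mathbb V(G)\le\rho V_*$ on every model. It is $\Theta(d)$ if the cost is at most $n$, and $O(\log^3d)$ if the expected cost is at most $n$.*

### 3.6 Observations on results

The estimators in Theorem 1 need no bound on $f$, its derivatives or its higher moments. This uniformity is the main difficulty. For one fixed regular model, a long enough pilot run identifies the better estimator, but the required length depends on the model and is unbounded.

Theorem 2 covers every rule for weighting, clipping, switching or forming control variates that stays unbiased within a hard budget. The obstruction already occurs among smooth models with correct gradients.

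The results concern the trace of the covariance in standardized coordinates, and they count evaluations only. The exponent 32 is not optimized, and the construction is not proposed as a practical algorithm.

### 3.7 Insights on the reparameterization trick

RP relies on gradients integrating to differences of function values. Checking this along one line gives information about one direction out of $d$. With few evaluations, fine oscillations make correct gradients look like slightly wrong ones, and an unbiased correction pays for all the unchecked directions. This is the source of Theorem 2.

Theorem 1 checks all $d$ directions, but rarely. Two facts make this affordable. First, a function with a square-integrable gradient has difference quotients close to its locally averaged gradients at most scales (Lemma 3). A check at a random scale therefore returns almost zero. Second, a steep difference quotient must be accompanied by large gradients nearby, and these tell us where to check more often. The resulting estimator is bounded by a polynomial in $d$ for bounded $f$, so a pilot run can now compare it reliably with SF.

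### 3.8 Related work

Xu et al. (2019), Gal (2016) and Cui et al. (2020, 2022) order the two variances under conditions on the integrand. Domke (2019) bounds the RP variance under smoothness. Lee et al. (2018) remove the bias caused by discontinuities when their boundaries are known.

Parmas et al. (2018) and Metz et al. (2019) weight RP and SF by estimated variances, and Geffner and Domke (2020) select among estimators empirically. The closest work is Suh et al. (2022), re-examined by Onoda et al. (2026). It constrains a mixture of RP and SF through a confidence bound for SF. That method needs a prior bound on the objective and allows bias. We know of no earlier unbiased estimator with a guarantee like Theorem 1(ii), and of no lower bound like Theorem 2.

The proofs borrow several tools:

- Proposition 3 combines the confidence-bound idea of Suh et al. with a majority-of-balls argument (see Hsu and Sabato, 2016).
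- The stopping rule in Proposition 1 is of Calderón–Zygmund (1952) type, and Lemma 3 is in the spirit of Dorronsoro (1985).
- The interval mixture in Proposition 2 is from Wilson (2000).
- The unbiasedness in Lemma 5 is due to Glynn and Heidelberger (1990).
- Resampling one coordinate at a time is related to Titsias and Lázaro-Gredilla (2015).
- Randomized telescoping is due to McLeish (2011) and Rhee and Glynn (2015).

## 4 EXAMPLES

The orders below follow from Lemma 1. In each example $G$ is the same estimator, that of Theorem 1(ii).

### 4.1 A quadratic log-joint density

For $f(z)=-|z|^2/2$, we have $V_{\rm RP}=3d$ and $V_{\rm SF}\asymp d^2$. Hence $\mathbb V(G)=O(d\log^3d)$, and almost all of the gain from reparameterization is kept.

### 4.2 Oscillations and near-discontinuities

For $f(z)=\sin(\omega z_1)$ with $\omega\ge1$, we have $V_{\rm RP}\asymp\omega^2$ and $V_{\rm SF}\asymp d$. The estimator follows the crossover at $\omega\asymp\sqrt d$, up to its logarithmic factor, without knowing $\omega$.

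For the ramp $f(z)=\min(1,\max(0,z_1/\varepsilon))$ with $\varepsilon\le1$, we have $V_{\rm RP}\asymp1/\varepsilon$. Yet $n$ RP samples have sample variance zero with probability at least $1-n\varepsilon$. Here $\mathbb V(G)=O(d\log^3d)$ for every $\varepsilon$, and also for the limiting step function.

## 5 CONCLUSION AND FUTURE RESEARCH

Up to logarithms, the variance reduction of RP and the robustness of SF can be had together at constant expected cost. They cannot be had together at bounded cost. It remains open whether the logarithms are necessary, and whether a hard budget of order $d$ suffices in Theorem 1(i). Full covariance matrices and practical constants are further directions.

## A PROOFS

The symbol $\lesssim$ hides absolute constants, and $\|\cdot\|$ is an $L^2$ norm. Every new random draw is independent of earlier ones, given its stated distribution.

### A.1 Preliminary estimates

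Let $Z'$ be an independent copy of $Z$. Then $Y=(f(Z)-f(Z'))s(Z)$ has mean $m(f)$. Define
$$V=\operatorname{Var}f(Z),\qquad D=\mathbb E|X|^2,\qquad \Sigma=\mathbb E|Y|^2,\qquad B=\min(D,\Sigma),$$
with $D=\infty$ for models that are not regular. We write $D(g)$ and $\Sigma(g)$ for these quantities in another model $g$. Put $\zeta(t)=(t,t^2-1)$, so that $|\zeta|^2\ge3/4$ and $\mathbb E|\zeta(Z_i)|^2=3$. Let $\mathbb E_i$ denote integration over $Z_i$ alone.

**Lemma 1.**

*(a) $D\lesssim V_{\rm RP}\le D$ and $\Sigma\lesssim V_{\rm SF}\le\Sigma$. Hence $B\lesssim V_*$.*

*(b) $V\le D$, $\;dV\le\Sigma$ and $|m(f)|^2\le2V$.*

*(c) $\sum_i\mathbb E[(f-\mathbb E_if)^2(1+Z_i^4)]\lesssim D$ and $\Sigma\lesssim dD$.*

*Proof.* (a) The bound $V_{\rm RP}\le D$ is clear. The baseline $\mathbb Ef$ and Jensen's inequality give $V_{\rm SF}\le\Sigma$. For the other bounds, fix $i$ and let $m_1,m_2$ be the two components of $m(f)$ belonging to coordinate $i$.

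If $V_{\rm RP}<\infty$, the RP errors $e_1=v_i-m_1$ and $e_2=Z_iv_i-m_2$ satisfy $Z_ie_1-e_2=m_2-m_1Z_i$. Take $L^1$ norms and use the equivalence of norms on polynomials of bounded degree. This gives $|m_1|+|m_2|\lesssim\|e_1\|+\|e_2\|$. Squaring and summing over $i$ gives $D\lesssim V_{\rm RP}$.

The SF errors $e_1=(f-b_1)Z_i-m_1$ and $e_2=(f-b_2)(Z_i^2-1)-m_2$ satisfy
$$(Z_i^2-1)e_1-Z_ie_2=(b_2-b_1)Z_i(Z_i^2-1)-m_1(Z_i^2-1)+m_2Z_i.$$
In the same way, $|b_2-b_1|+|m_1|+|m_2|\lesssim r:=\|e_1\|+\|e_2\|$. Hence $\mathbb E[(f-b_1)^2|\zeta(Z_i)|^2]\lesssim r^2$, and so also $\mathbb E(f-b_1)^2\lesssim r^2$. Together these give $\mathbb E[(f(Z)-f(Z'))^2|\zeta(Z_i)|^2]\lesssim r^2$. Now sum over $i$.

(b) Use, in turn, the Gaussian Poincaré inequality, the bound $|s|^2\ge3d/4$, and Bessel's inequality.

(c) Assume $D<\infty$ and put $u=f-\mathbb E_if$. Integration by parts gives
$$\mathbb EZ_i^2u^2=\mathbb Eu^2+2\mathbb EZ_iu\,\partial_if,\qquad \mathbb EZ_i^4u^2=3\mathbb EZ_i^2u^2+2\mathbb EZ_i^3u\,\partial_if.$$
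By Young's inequality, $\mathbb EZ_i^2u^2\le2\mathbb Eu^2+4\mathbb E(\partial_if)^2$ and $\mathbb EZ_i^4u^2\le6\mathbb EZ_i^2u^2+4\mathbb EZ_i^2(\partial_if)^2$. Also $\mathbb Eu^2\le\mathbb E(\partial_if)^2$. This proves the first claim. Writing $f(Z)-f(Z')=u+(\mathbb E_if-f(Z'))$ in the $i$-th term of $\Sigma$ gives $\Sigma\lesssim D+dV\lesssim dD$. ∎

We next truncate the values of $f$. A *pilot of size $n$* consists of independent copies $Z^1,\dots,Z^n$ of $Z$. Let $a$ and $b$ be the smallest and largest of the values $f(Z^j)$, and put $\Lambda=b-a$. Write
$$f=\tilde f+t_+-t_-,\qquad \tilde f=\min(b,\max(a,f)),\quad t_+=(f-b)_+,\quad t_-=(a-f)_+.$$
These three functions receive the reported gradients $v1_{a<f<b}$, $v1_{f>b}$ and $-v1_{f<a}$. They are regular if $f$ is, and none has a larger $D$, $\Sigma$ or variance than $f$. Given the pilot, define
$$p=\mathbb P(f(Z)\notin[a,b]),\qquad R=\min\big\{D,\ \mathbb E[(f(Z)-f(Z^1))^2|s(Z)|^2\mid Z^1]\big\}.$$

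**Lemma 2.** *We have $\mathbb E\Lambda^2\le2nV$, $\;\mathbb ER\le B$, $\;\mathbb E[pR]\le2B/n$ and $|m(f)-m(\tilde f)|^2\le pR$.*

*Proof.* The first bound follows from $\Lambda^2\le2\sum_j(f(Z^j)-\mathbb Ef)^2$, and the second is immediate. Removing $Z^1$ from the pilot increases $p$ to some $p'$, with $p'=1$ if $n=1$. This $p'$ is independent of $R$, and $\mathbb Ep'\le2/n$ by exchangeability. The third bound follows.

Finally, $m(f)-m(\tilde f)=\mathbb E[(f-\tilde f)s]$, where $|f-\tilde f|\le|f-f(Z^1)|\,1_{f\notin[a,b]}$. If $D<\infty$, the same difference equals $\mathbb E[X1_{f\notin[a,b]}]$. Apply Cauchy–Schwarz to both expressions. ∎

### A.2 A bounded unbiased estimator on the cube

Let $g:[0,1]^d\to[0,1]$ be Borel, with Borel reported gradient $u$. Our target in this subsection is the vector $A(g)$ with components
$$A_i(g)=\int\big(g|_{x_i=1}-g|_{x_i=0}\big)\,dx_{-i}.$$

An *$i$-segment of level $k$* is obtained by fixing $x_{-i}$ and letting $x_i$ range over a dyadic interval of length $2^{-k}$. Its *slope* is the increment of $g$ between its endpoints, divided by its length. Let $S_{ik}(x)$ be the slope of the level-$k$ $i$-segment through $x$, and put $S_k=(S_{ik})_{i\le d}$. Let $E_k$ denote averaging over dyadic cubes of side $2^{-k}$.

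**Lemma 3.** *If $g$ is Lipschitz, then $\sum_{k\ge0}\|S_k-E_k\nabla g\|^2\lesssim d\,\|\nabla g\|^2$.*

*Proof.* For $d=1$ the left side vanishes. Otherwise fix $i$ and write $x=(t,y)$ with $t=x_i$. Let $P_k$ and $Q_k$ be the dyadic averages in $t$ and in $y$. Then $S_{ik}=P_k\partial_tg$, so
$$S_{ik}-E_k\partial_tg=(I-Q_k)P_k\partial_tg.$$
Expand $g=\sum_\alpha g_\alpha(t)e_\alpha(y)$ in the orthonormal cosine basis, and put $\omega_\alpha=\|\nabla e_\alpha\|$. Then
$$\|\nabla g\|^2=\sum_\alpha\big(\|g_\alpha'\|^2+\omega_\alpha^2\|g_\alpha\|^2\big).$$

Put $\tau=2^{-k}$. On the part of the expansion with $\tau\omega_\alpha\le1$, use the Poincaré inequality on cubes of side $\tau$, whose constant is $\tau/\pi$ in every dimension. On the rest use $\|I-Q_k\|\le1$. This gives
$$\|S_{ik}-E_k\partial_tg\|^2\le2\sum_\alpha\min(1,\tau\omega_\alpha)^2\,\|P_kg_\alpha'\|^2.$$

Fix $\alpha$ and sum over $k$. The levels with $\tau\omega_\alpha\le1$ contribute $\lesssim\|g_\alpha'\|^2$, by a geometric series. On an interval $I$ of length $\tau$ we have $\sup_Ig_\alpha^2\le\tau^{-1}\int_Ig_\alpha^2+2\int_I|g_\alpha g_\alpha'|$. Therefore
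$$\|P_kg_\alpha'\|^2\le4\tau^{-2}\|g_\alpha\|^2+8\tau^{-1}\|g_\alpha\|\,\|g_\alpha'\|.$$
So the levels with $\tau\omega_\alpha>1$ contribute $\lesssim\omega_\alpha^2\|g_\alpha\|^2+\|g_\alpha'\|^2$. Summing over $\alpha$ and then over $i$ completes the proof. ∎

Put $M=d^3$, and call $x$ *flagged* if $|u(x)|>M/2$. Let $\chi$ be the indicator of the flagged set, and let $\chi_I$ be its average over a cube or segment $I$.

A *gate of size $r$* acts on a uniform point $x$ of $I$ as follows. Put $\gamma=\max(\chi,1/r)$. The gate opens with probability $\gamma(x)$. If it stays shut, set $w=0$. If it opens, draw $r-1$ more uniform points of $I$ and set $w=r/\sum\gamma$, where the sum runs over all $r$ points.

**Lemma 4.** *We have $0\le w\le r$, $\;\mathbb Ew=1$ and $\mathbb Ew^2\le\min(r,2/\chi_I)$.*

*Proof.* Think of all $r$ points as drawn in advance. Exchangeability gives $\mathbb Ew=1$ and $\mathbb Ew^2=\mathbb E[r/\sum\gamma]$. If $N$ of the points are flagged, then $\sum\gamma\ge\max(1,N)\ge(1+N)/2$. Since $N$ is binomial, $\mathbb E(1+N)^{-1}\le1/((r+1)\chi_I)$. ∎

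**Proposition 1.** *There is a procedure returning $U\in\mathbb R^d$ and $\Xi\ge0$ with the following properties.*

*(a) For all $(g,u)$, we have $\mathbb EU=A(g)$, $|U|^2\lesssim d^{13}$ and $\Xi\lesssim d^4$. The cost is always $\lesssim d^4$, and its mean is $\lesssim1+\mathbb E\Xi$.*

*(b) If $g$ is Lipschitz and $u=\nabla g$ almost everywhere, then $\mathbb E|U|^2+d\,\mathbb E\Xi\lesssim\|\nabla g\|^2$.*

*Proof.* **Construction.** Draw $k$ uniformly from $\{1,\dots,d^2\}$. Let $c$ clip each coordinate to $[-M,M]$.

Call a segment of level less than $k$ *steep* if one of its two halves has a slope exceeding $M$ in absolute value. On each line, the maximal steep segments have disjoint interiors. Each has slope in $[-M,M]$, because either it has level zero or its parent is not steep. Let $\Omega_i$ be the union of the steep $i$-segments, and put $\nu(x)=\#\{i:x\in\Omega_i\}$.

Set $U=U^1+U^2+U^3$, where each term uses its own uniform point $x$ of the cube.

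1. Let $U^1=c(u(x))$.

2. Apply a gate of size $d$ to $x$ in the level-$k$ cube $Q$ containing it. If the gate stays shut, set $U^2=0$. Otherwise draw $x',y_1,\dots,y_d$ uniformly in $Q$ and set
$$U^2=w\Big[c(S_k(x'))-\frac1d\sum_{l=1}^d c(u(y_l))\Big].$$

3. Open a gate of size $d^3$, common to all coordinates, with probability $\max(\chi(x),d^{-3})$. If it opens, find for each $i$ the maximal steep $i$-segment $I$ through $x$, if there is one. Bisection does this with at most $k+2$ evaluations per coordinate. For each segment found, compute the gate weight $w_i$ on $I$, draw $x'$ uniformly in $I$, and set
$$U_i^3=w_i\big[\operatorname{slope}(I)-c(S_{ik}(x'))\big].$$
In all other cases set $U_i^3=0$.

Let $\Xi=d^3(\chi(x)+\nu(x))$ if the gate in step 3 opens, and $\Xi=0$ otherwise.

**Proof of (a).** Fix $k$. By Lemma 4, $\mathbb E[U^1+U^2]=\int c(S_k)$.

On $\Omega_i$, let $T_i$ be the slope of the maximal steep $i$-segment. Elsewhere let $T_i=S_{ik}$. Outside $\Omega_i$ we have $|S_{ik}|\le M$, so Lemma 4 gives $\mathbb EU_i^3=\int(T_i-c(S_{ik}))$. Hence $\mathbb EU_i=\int T_i$.

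Each line in direction $i$ is partitioned into its maximal steep segments and the remaining level-$k$ segments. The increments of $g$ over this partition telescope, so $\int T_i=A_i(g)$. No regularity of $g$ or $u$ is used here.

Next, $|U_i|\le M+2Md+2Md^3\le5d^6$ and $\Xi\le2d^4$. An open gate costs $\lesssim d$ in step 2 and $\lesssim d^3(1+\nu(x))$ in step 3. The two gates open with probabilities at most $d^{-1}+\int\chi$ and $d^{-3}+\int\chi$. Since $d^3\int\chi\le\mathbb E\Xi$, the cost bounds follow.

**Proof of (b).** Clearly $\mathbb E|U^1|^2\le\|\nabla g\|^2$. Split the bracket in $U^2$ as
$$\big[c(S_k(x'))-c(E_k\nabla g)\big]+\big[c(E_k\nabla g)-E_kc(\nabla g)\big]+\Big[E_kc(\nabla g)-\frac1d\sum_lc(u(y_l))\Big].$$
The first term has norm at most $|S_k(x')-E_k\nabla g|$. The third has mean square at most $E_k|\nabla g|^2/d$, given $Q$. For the second, note that $c$ is a contraction and fixes $E_kc(\nabla g)$. Its squared norm is therefore at most
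$$|E_k(\nabla g-c(\nabla g))|^2\le\big(E_k[\chi|\nabla g|]\big)^2\le\chi_Q\,E_k|\nabla g|^2.$$

Given $Q$, the weight is independent of the points $x',y_1,\dots,y_d$. Use $\mathbb Ew^2\le d$ for the first and third terms, and $\mathbb Ew^2\le2/\chi_Q$ for the second. Averaging over $k$ and applying Lemma 3,
$$\mathbb E|U^2|^2\lesssim\frac d{d^2}\sum_k\|S_k-E_k\nabla g\|^2+\|\nabla g\|^2\lesssim\|\nabla g\|^2.$$

Now take a steep $i$-segment $I$ on a line where $u=\nabla g$ almost everywhere, as holds for almost every line. On one half of $I$, the average of $|\partial_ig|$ exceeds $M$. Unflagged points contribute at most $M/2$ to that average. So the average of $\chi|\partial_ig|$ over $I$ exceeds $M/4$, and Cauchy–Schwarz gives
$$M^2\le16\,\chi_I\,\operatorname{avg}_I(\partial_ig)^2.\tag{A1}$$
By Lemma 4 and (A1),
$$\mathbb E[(U_i^3)^2\mid I]\le8M^2/\chi_I\le128\operatorname{avg}_I(\partial_ig)^2.$$
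The maximal segments are disjoint, so $\mathbb E|U^3|^2\le128\|\nabla g\|^2$.

Finally, (A1) gives $\int\nu\le16\|\nabla g\|^2/M^2$ for each $k$, and Markov's inequality gives $\int\chi\le4\|\nabla g\|^2/M^2$. Since $\mathbb E[\Xi\mid k]\le2d^4\int\chi+\int\nu$, we obtain $\mathbb E\Xi\lesssim\|\nabla g\|^2/d^2$. ∎

### A.3 Bounded models under the Gaussian

**Proposition 2.** *For models $F$ with values in $[0,1]$, there is a procedure returning $U\in\mathbb R^{2d}$ and a number $J$ such that*
$$\mathbb EU=m(F),\qquad |U|^2\le J\lesssim d^{13},\qquad \mathbb EJ\lesssim D(F).$$
*Its cost is always $\lesssim d^4$, and has mean $\lesssim1+\mathbb EJ/d$.*

*Proof.* Let $\varphi$ be the density of either $Z_1$ or $\log|Z_1|$. Both densities are smooth, strictly increasing up to zero and strictly decreasing afterwards.

For $0<y<\varphi(0)$, define $I_y=[\alpha,\beta]$ by $\alpha<0<\beta$, $\varphi(\beta)=y$ and $\varphi(\alpha)=\varphi(0)-y$. Then $\int1_{I_y}(t)\,dy=\varphi(t)$. At one endpoint $\varphi\le\varphi(0)/2$, so $|I_y|\ge\ell$ for an absolute constant $\ell>0$.

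Draw $y$ with density $|I_y|$, cut $I_y$ into $\lfloor|I_y|/\ell\rfloor$ equal pieces, and choose one piece $I$ uniformly. Then $\ell\le|I|\le2\ell$, and a uniform point of $I$ has density $\varphi$. Moreover,
$$\mathbb E\,\frac{\psi(\max I)-\psi(\min I)}{|I|}=-\int\psi\,\varphi'.\tag{A2}$$
For $\psi\in C_c^1$ this is integration by parts. Both sides integrate $\psi$ against finite signed measures, so (A2) holds for every bounded Borel $\psi$.

For the first block of $m(F)$, take $\varphi$ Gaussian and draw $d$ independent intervals $I_1,\dots,I_d$. Map the unit cube affinely onto their product, and transform the reported gradient by the chain rule. Apply Proposition 1 and divide the $i$-th output by $|I_i|$. By (A2), the result has mean $\mathbb E[F(Z)Z_i]$.

For the second block, draw independent uniform signs $\epsilon_i$. Do the same with the function $y\mapsto F(\epsilon_1e^{y_1},\dots,\epsilon_de^{y_d})$ and the density of $\log|Z_1|$. Here $-\varphi'(y)/\varphi(y)=e^{2y}-1$ and $\partial_{y_i}=z_i\partial_{z_i}$. So the mean is $\mathbb E[F(Z)(Z_i^2-1)]$.

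Let $J=|U|^2+d(\Xi+\Xi')$, where $\Xi$ and $\Xi'$ come from the two blocks. For regular $F$, the two squared gradient norms on the cube have total expectation $\lesssim\sum_i\mathbb E[(1+Z_i^2)(\partial_iF)^2]=D(F)$. All claims now follow from Proposition 1. ∎

### A.4 Proof of Theorem 1(i)

The next lemma converts an expected cost into a hard budget.

**Lemma 5.** *Suppose that a procedure returns $\xi$ at a cost in $[1,\tau]$ with mean $\kappa$. Run it repeatedly and stop after $t\ge16\tau^4$ evaluations. The average of the completed runs has mean $\mathbb E\xi$ and variance $\lesssim\kappa\mathbb V(\xi)/t$.*

*Proof.* Let $\nu\ge1$ runs be completed, and let $\bar\xi_j$ be the average of the first $j$ runs. The event $\{\nu=j\}$ is invariant under permutations of the first $j$ runs. Hence $\mathbb E\bar\xi_\nu=\sum_j\mathbb E[\xi_11_{\nu=j}]=\mathbb E\xi$.

Now centre $\xi$, and put $N=\lfloor t/(4\kappa)\rfloor\ge t/(8\kappa)$. Doob's inequality for the reverse martingale $\bar\xi_j$ gives $\mathbb E[|\bar\xi_\nu|^21_{\nu\ge N}]\le4\mathbb V(\xi)/N$.

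By Jensen's inequality and the same symmetry, $\mathbb E[|\bar\xi_\nu|^21_{\nu<N}]\le\mathbb E[|\xi_1|^21_{\nu<N}]$. If $\nu<N$, then runs $2,\dots,N$ cost more than $t/2$ in total. This last event is independent of $\xi_1$. By Hoeffding's inequality, its probability is at most $e^{-t/(2\tau^2)}\le1/t$. ∎

Take a pilot of size $d$ as in Section A.1. We estimate $m(t_+)-m(t_-)$ and $m(\tilde f)$ separately.

**The tails.** Let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by $Z_i'$. For $t\in\{t_+,t_-\}$, define $H(t)\in\mathbb R^{2d}$ by
$$H_i(t)=\big(t(Z)-t(Z^{(i)})\big)_+\big(\zeta(Z_i)-\zeta(Z_i')\big)\in\mathbb R^2.$$
Exchanging $Z_i$ and $Z_i'$ shows that
$$\mathbb EH_i(t)=\mathbb E[(t(Z)-t(Z^{(i)}))\zeta(Z_i)]=\mathbb E[t(Z)\zeta(Z_i)].$$
Lemma 1(c) gives $\mathbb E|H(t)|^2\lesssim D$. Since $t\ge0$, the positive part is at most $t(Z)$, so also
$$\mathbb E|H(t)|^2\le\mathbb E[t^2(|s|^2+3d)]\le5\,\mathbb E[t^2|s|^2].$$
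As $t\le|f-f(Z^1)|$, the estimator $H(t_+)-H(t_-)$ has second moment $\lesssim R$, given the pilot.

This estimator vanishes when $f(Z)\in[a,b]$. Its cost is therefore at most $d+1$, with mean $1+dp$. Apply Lemma 5 with budget $\lfloor n/3\rfloor$. By Lemma 2, the expected conditional variance is $\lesssim\mathbb E[(1+dp)R]/n\lesssim B/n$.

**The bounded part.** If $\Lambda=0$, then $m(\tilde f)=0$. Otherwise put $F=(\tilde f-a)/\Lambda$. We have two unbiased procedures for $m(F)$, each with a score that bounds its squared norm. They are $U$ with score $J$, from Proposition 2, and $Y$, formed from $F$, with score $|Y|^2$. The smaller mean score $j_0$ satisfies
$$j_0\le3d,\qquad \Lambda^2j_0\lesssim B.$$

Run each procedure $d^{28}$ times, at cost $\lesssim d^{32}$, and select the one with the smaller average score. Its true mean score satisfies $j\le j_0+e$, where $e$ is the sum of the two absolute sampling errors. Both scores have standard deviation $\lesssim d^{13}$, so $\mathbb Ee^2\lesssim d^{-2}$.

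The selected procedure has mean cost $\lesssim1+j/d$ and second moment at most $j$. Averaging over the selection gives $\mathbb E[(1+j/d)j]\lesssim j_0+1/d$. Apply Lemma 5 to fresh runs with budget $\lfloor n/3\rfloor$, and multiply the result by $\Lambda$. By Lemmas 1(b) and 2, the expected conditional variance is
$$\lesssim\big(B+\mathbb E\Lambda^2/d\big)/n\lesssim B/n.$$

Given the pilot and the selection, the sum of the two parts has mean $m(f)$. Its variance is thus $\lesssim B/n\lesssim V_*/n$. For large enough $C_1$, the hypothesis of Lemma 5 holds and the total cost is at most $n$. ∎

### A.5 Proof of Theorem 1(ii)

For smaller budgets we first allow bias.

**Proposition 3.** *For $1\le n\le C_1d^{32}$, there is an estimator $\Theta$ of cost $\lesssim n\log(2d)$ such that $\mathbb E|\Theta-m(f)|^2\lesssim B/n$ for every model.*

*Proof.* Take a pilot of size $n$. By Lemma 2, it suffices to estimate $\tilde m=m(\tilde f)$. Condition on the pilot and put $\tilde V=\operatorname{Var}\tilde f$. Lemma 1(b) gives $|\tilde m|\le\Lambda$.

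The variable $|s|^2$ is a sum of $d$ independent, identically distributed terms with mean 3 and finite moments of all orders. Rosenthal's inequality therefore gives $\mathbb E[|s|^21_{|s|^2>4d}]\lesssim d^{-31}\lesssim d/n$. Hence
$$\Sigma(\tilde f)\lesssim d(\tilde V+\Lambda^2/n).\tag{A3}$$

Draw $L=\lceil60\log(2n)\rceil$ blocks of $n$ pairs $(Z,Z')$. In block $l$, let $\bar Y_l$ be the average of $(\tilde f(Z)-\tilde f(Z'))s(Z)$, and let $W_l$ be the average of $(\tilde f(Z)-\tilde f(Z'))^2$. The latter has mean $2\tilde V$ and variance at most $2\tilde V\Lambda^2/n$. By Chebyshev's inequality, each of the events
$$|\bar Y_l-\tilde m|^2\le10\,\Sigma(\tilde f)/n,\qquad W_l\ge\tilde V-5\Lambda^2/n$$
has probability at least $9/10$.

Put $r_l^2=C_0d(W_l+\Lambda^2/n)/n$, with $C_0$ a large absolute constant. By (A3), the closed ball with centre $\bar Y_l$ and radius $r_l$ contains $\tilde m$ with probability at least $4/5$.

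Let $\mathcal K$ be the compact set of points that lie in at least $2L/3$ of these balls. Hoeffding's inequality gives $\mathbb P(\tilde m\notin\mathcal K)\le n^{-2}$. Any two points of $\mathcal K$ share at least $L/3$ balls, so
$$(\operatorname{diam}\mathcal K)^2\le\frac{12}L\sum_lr_l^2.$$

Let $\bar X$ be the average of $n$ RP samples for $\tilde f$. Take a point of $\mathcal K$ nearest to $\bar X$, breaking ties lexicographically, or take zero if $\mathcal K$ is empty. Let $\Theta$ be its projection onto the centred ball of radius $\Lambda$.

If $\tilde m\in\mathcal K$, then $|\Theta-\tilde m|\le\min(2|\bar X-\tilde m|,\operatorname{diam}\mathcal K)$. Otherwise $|\Theta-\tilde m|\le2\Lambda$. Averaging over the pilot as well, we have
$$\mathbb E|\bar X-\tilde m|^2\le D/n,\qquad \mathbb Er_l^2\lesssim dV/n\le\Sigma/n,\qquad \mathbb E\Lambda^2/n^2\le2V/n\le 2B/n.$$
The claim follows. ∎

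Let $K$ be the least integer with $2^K\ge C_1d^{32}$, so that $K+1\lesssim\log(2d)$. For $0\le j<K$, let $\Theta_j$ be the estimator of Proposition 3 with $n=2^j$. Let $\Theta_K$ be that of Theorem 1(i) with $n=2^K$, and put $\Theta_{-1}=0$. For every $j\ge-1$,
$$\mathbb E|\Theta_j-m(f)|^2\lesssim2^{-j}B,$$
where the case $j=-1$ is Lemma 1(b).

Let $\delta_j$ be independent Bernoulli variables with means $p_j=c_02^{-j}/\log^2(2d)$, and set
$$G=\sum_{j=0}^K\frac{\delta_j}{p_j}(\Theta_j-\Theta_{j-1}).$$
Each summand uses fresh copies of its two estimators, and is computed only if $\delta_j=1$.

The means telescope, so $\mathbb EG=\mathbb E\Theta_K=m(f)$. The expected cost is $\lesssim\sum_jp_j2^j\log(2d)\lesssim c_0$, which is at most one for a small absolute constant $c_0$. By independence,
$$\mathbb V(G)\le\sum_{j=0}^K\frac{\mathbb E|\Theta_j-\Theta_{j-1}|^2}{p_j}\lesssim\log^3(2d)\,B\lesssim\log^3(2d)\,V_*.\qquad∎$$

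### A.6 Proofs of Theorem 2 and Corollary 1

We may assume that the estimator evaluates exactly $n$ distinct points. From now on $G$ denotes its first $d$ components, which estimate $\mathbb E[f(Z)Z]$.

**Step 1: random smooth models.** Draw the following independently:

- a vector $a\sim\mathcal N(0,I/d)$;
- a polynomial $W$ of degree at most $2n$, with independent standard normal coefficients;
- a smooth stationary centred Gaussian field $N$, obtained by convolving white noise with a smooth compactly supported radial kernel, and scaled so that $\nabla N(0)\sim\mathcal N(0,I/d)$;
- a variable $T$, uniform on $[0,1]$.

For $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, choose a smooth nondecreasing $\Psi_\varepsilon$ with $\Psi_\varepsilon(0)=0$, $\Psi_\varepsilon(t+1)=\Psi_\varepsilon(t)+1$, and $\Psi_\varepsilon'=0$ outside $[0,\varepsilon]+\mathbb Z$. The staircase $\psi_\varepsilon(t)=\varepsilon\Psi_\varepsilon(t/\varepsilon+T)$ satisfies $|\psi_\varepsilon(t)-t|\le2\varepsilon$. For each fixed $t$, the Borel–Cantelli lemma shows that almost surely $\psi_\varepsilon'(t)=0$ for all small $\varepsilon$.

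Fix $\delta>0$. For $\beta\in\mathbb R^d$, define
$$f_{\beta,\varepsilon}(z)=a\cdot z+\delta W(z)+\varepsilon N(z/\varepsilon)+\psi_\varepsilon(\beta\cdot z).$$
This is almost surely a smooth model.

**Step 2: the limit experiment.** Let $\mathbb P_\beta$ be the experiment in which the $j$-th evaluation, at $z_j$, returns
$$\big((a+\beta)\cdot z_j+\delta W(z_j),\ \ a+\xi_j+\delta\nabla W(z_j)\big),$$
where the $\xi_j$ are independent $\mathcal N(0,I/d)$. We claim that the law of $(a,G)$ under $f_{\beta,\varepsilon}$ converges in total variation to its law under $\mathbb P_\beta$ as $\varepsilon\to0$.

Condition on $a$, $T$ and the estimator's random seed. A list of answers $y\in\mathbb R^{n(d+1)}$ determines distinct points $z_1,\dots,z_n$. By successive conditioning, the density of the answers at $y$ is the joint Gaussian density of the values and gradients at those fixed points.

This Gaussian is nondegenerate, also in the limit experiment, because polynomials of degree at most $2n$ can interpolate arbitrary values and gradients at $n$ distinct points. For small $\varepsilon$, the vectors $\nabla N(z_j/\varepsilon)$ are independent. So for each $y$ and almost every $T$, the mean and covariance converge to those of the limit experiment. Fubini's theorem and Scheffé's lemma prove the claim.

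By Lemma 1 and the hypothesis involving $\Gamma$, we have $\mathbb E|G|^2\le(2+\Gamma)\,\mathbb E\Sigma(f_{\beta,\varepsilon})$. The right side is bounded uniformly in $\varepsilon$. Hence $G$ is square integrable under $\mathbb P_\beta$, and its mean passes to the limit. Since $a$, $W$ and $N$ are centred, unbiasedness gives
$$\mathbb E_\beta G=\beta\qquad\text{for all }\beta.\tag{A4}$$

For $\beta=0$ the staircase term is constant, and $\mathbb ED(f_{0,\varepsilon})=4+O(\delta^2)$. The target differs from $a$ by $O(\delta^2+\varepsilon^2)$ in mean square. Here the implied constants may depend on $d$ and $n$. The hypothesis involving $\rho$ and Fatou's lemma give
$$\mathbb E_0|G-a|^2\le4\rho+(1+\rho)\,O(\delta^2).\tag{A5}$$

**Step 3: a Cramér–Rao argument.** Let $\mathcal S$ consist of the seed, $W$, and the vectors $a+\xi_1,\dots,a+\xi_n$. Its law does not depend on $\beta$, and $G$ is a fixed function of $\mathcal S$ and $a+\beta$. Given $\mathcal S$,
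$$a\sim\mathcal N(\bar a,I/\kappa),\qquad \bar a=\frac1{n+1}\sum_{j=1}^n(a+\xi_j),\qquad \kappa=d(n+1).$$
With $\eta=a-\bar a$, equation (A4) becomes
$$\mathbb E_0\big[G\,e^{\kappa\beta\cdot\eta-\kappa|\beta|^2/2}\big]=\beta.$$
Since $G\in L^2$, we may differentiate at $\beta=0$. Taking the trace gives $\mathbb E_0[G\cdot\eta]=d/\kappa$.

Given $\mathcal S$, the estimator sees $\eta$ only through the adaptively chosen products $\eta\cdot z_j$. Let $P$ be the orthogonal projection onto the span of the $z_j$. Orthogonalizing these points in order shows that each newly observed coordinate of $\eta$ is an independent $\mathcal N(0,1/\kappa)$ variable. It also shows that $(I-P)\eta$ has mean zero, given $\mathcal S$ and the answers. Therefore
$$\mathbb E_0|P\eta|^2\le\frac n\kappa,\qquad \mathbb E_0[G\cdot P\eta]=\frac d\kappa,\qquad \mathbb E_0[\bar a\cdot P\eta]=\mathbb E_0[\bar a\cdot\eta]=0.$$
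It follows that $\mathbb E_0[(G-a)\cdot P\eta]\ge(d-n)/\kappa$. By Cauchy–Schwarz,
$$\mathbb E_0|P(G-a)|^2\ge\frac{(d-n)^2}{\kappa n}.$$
The vector $(I-P)(G-\bar a)$ is determined by $\mathcal S$ and the answers, so
$$\mathbb E_0|(I-P)(G-a)|^2\ge\mathbb E_0|(I-P)\eta|^2\ge\frac{d-n}\kappa.$$
Adding the last two bounds gives
$$\mathbb E_0|G-a|^2\ge\frac{d(d-n)}{\kappa n}=\frac{d-n}{n(n+1)}.$$
Comparing with (A5) and letting $\delta\to0$ proves Theorem 2. ∎

For Corollary 1, the lower bound under a hard budget is Theorem 2 with $\Gamma=\rho$. The estimator $Y$ attains it, since it uses two evaluations and has $\mathbb V(Y)\le\Sigma\lesssim dV_*$ by Lemma 1. The bound under an expected budget is Theorem 1(ii). ∎
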